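# A Size-Independent Harnack Inequality for Stability and Consensus of Order-Preserving Sub-Homogeneous Multi-Agent Systems with Bounded Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time Multi-Agent Systems (MASs) with positive states whose heterogeneous, possibly time-varying local rules are type-K order-preserving and sub-homogeneous. We assume bounded distortion: the logarithms of the nonzero elasticities of the rules are uniformly Lipschitz. We prove a Harnack inequality by which the normalized linearization along one trajectory controls the sensitivity of all trajectories in a Thompson ball. Its constants depend on the distortion and the radius, but not on the number of agents, the topology, the switching or the horizon.

If the deficit of homogeneity is equally regular, a time-invariant MAS with a positive equilibrium converges as fast as its linearization, up to such constants, even when the equilibria form a continuum. If the consensus states are equilibria, then under any switching sequence the MAS reaches consensus from every initial time if and only if its linearization does. Its consensus time at a fixed small tolerance is of the order of the linear mixing time. Without sub-homogeneity the slowdown can be exponential. With $\alpha$-Hölder in place of Lipschitz regularity, the worst-case consensus time is the mixing time raised to the power $(1+\alpha)/(2\alpha)$, up to constants.

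## 1. Introduction

Networks of agents which repeatedly combine their own state with those of a few neighbors are a basic model in distributed control. One wants to know whether such a network settles, at a consensus state or at another equilibrium, and how the time it takes grows with the number of agents.

For linear rules, the theory of stochastic matrices addresses both questions. It gives convergence under switching [6], polynomial bounds for doubly stochastic weights [16], and precise mixing times for many graphs [12].

For nonlinear rules, much more is known about the first question than about the second. Moreau [15] proved consensus under a convexity condition, and [19] is a recent treatment of varying topologies. Deplano, Franceschelli and Giua [2] brought nonlinear Perron–Frobenius theory [11] to the subject. Building on Jiang [7], they proposed type-K order-preserving and sub-homogeneous maps as the nonlinear counterpart of stochastic matrices, and left time-varying heterogeneous rules for future work. See [3, 13] for extensions.

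The general rate estimates known to us are of two kinds. Some are asymptotic [1, 13], and do not bound the transient uniformly in the size of the network. Others take the worst case of an ergodicity coefficient over all states [4]. On sparse graphs the one-step Dobrushin coefficient is typically one, and estimates that use only the graph and the smallest weight can be exponential in the number of agents.

We ask whether the analogy proposed in [2] is quantitative: *does a single linearization govern the nonlinear network far from equilibrium, with a loss independent of its size?* The **main contribution** is a positive answer for rules of bounded distortion, a condition which can be checked agent by agent. It has four parts.

1. We prove a Harnack inequality which compares products of normalized Jacobians along different trajectories.
2. Under an additional condition on the deficit of homogeneity, we obtain global convergence and stability estimates from one linearization.
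3. We give a necessary and sufficient condition for consensus under an arbitrary switching sequence, and determine the consensus time up to a constant. For a fixed linearization with cutoff and a sufficient spectral gap, we also determine the leading constant.
4. We show what is lost when sub-homogeneity or Lipschitz regularity is given up.

Several ideas come from elsewhere. The comparison of quasi-arithmetic means with exponential means goes back to Mikusiński [14]. Pasteczka [17] used it to bound, independently of $n$, the convergence time of $n$ such means with equal weights on the complete graph. This is the closest antecedent of our consensus theorem. Exponential changes of variable and reverse Hölder inequalities play similar roles for quadratic backward equations [9] and BMO martingales [8]. Dimension-free Harnack inequalities with a power were introduced for diffusions by Wang [18]. Our exponentially slow example imitates a metastable viscous shock [10].

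Section 2 fixes the model, Section 3 states the theorems, and Section 4 proves them. Section 5 contains examples and Section 6 concludes.

## 2. Background

We write $\mathbb R_+=(0,\infty)$. Inequalities, powers, logarithms and absolute values of vectors are taken entrywise. The symbol $\|\cdot\|$ denotes the sup-norm and the induced matrix norm, and $\operatorname{osc}z=\max_i z_i-\min_i z_i$.

### 2.1 Multi-agent systems

We consider $n$ agents evolving by
$$x(k+1)=f_k(x(k)),\qquad f_k:\mathbb R^n_+\to\mathbb R^n_+,\qquad k=0,1,\dots \tag{1}$$
The $i$-th component of $f_k$ is the rule of agent $i$ at time $k$. **Throughout, each map $f=f_k$ is $C^1$ and satisfies the Kamke-like condition of [2]:**
$$\partial f_i/\partial x_i>0,\qquad \partial f_i/\partial x_j\ge0\quad(j\ne i).$$
Such a map is type-K order-preserving.

We use the coordinates $y=\log x$, in which $f$ becomes $g=\log\circ f\circ\exp$. Thompson's metric is $d_T(x,x')=\|y-y'\|$, and $B(x,R)$ denotes its closed ball.

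### 2.2 Sub-homogeneous maps

The *elasticity matrix* of $f$ and its *deficit* are
$$E_f(x)=Dg(y)=\Big[\frac{x_j}{f_i(x)}\frac{\partial f_i}{\partial x_j}(x)\Big]_{ij},\qquad \kappa_f(x)=\mathbf 1-E_f(x)\mathbf 1 .$$

**Definition 1 (Sub-homogeneity).** The map $f$ is sub-homogeneous if $f(tx)\ge tf(x)$ for all $x$ and $0<t\le1$, that is,
$$g(y-c\mathbf 1)\ge g(y)-c\mathbf 1\qquad(c\ge0). \tag{2}$$
It is homogeneous if equality always holds. ■

Condition (2) is equivalent to $\kappa_f\ge0$. It gives $\|Dg\|\le1$, so $f$ is non-expansive for $d_T$.

Along a trajectory of (1) we put
$$A_k(x(0))=E_{f_{k-1}}(x(k-1))\cdots E_{f_0}(x(0)),\qquad A_0=I.$$
This is the Jacobian of $y(0)\mapsto y(k)$. Let $\hat A_k(x(0))$ be the same product after each row of each factor has been divided by its sum. For sub-homogeneous maps $A_k\le\hat A_k$, with equality for homogeneous maps.

### 2.3 Maps of bounded distortion

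**Definition 2 (Distortion).** Let $\lambda>0$. The map $f$ has *distortion* $\lambda$ on a set $X$ if
$$E_f(x)\le e^{\lambda d_T(x,x')}E_f(x')\qquad(x,x'\in X). \tag{3}$$
It has *full distortion* $\lambda$ on $X$ if $\kappa_f$ satisfies the same inequality as well. ■

**Remark 3.** A $C^2$ rule with a positive partial derivative in each variable on which it depends has finite distortion on every compact box. It has finite full distortion there if, in addition, it is homogeneous or has positive deficit. Condition (3) concerns each row separately. Hence all networks assembled from a finite list of such rules share one $\lambda$ on a given range of states, whatever their size and topology. ■

### 2.4 Consensus maps

Fix $0<x_-<x_+$, and set $X=[x_-,x_+]^n$ and $D=\log(x_+/x_-)$. The *disagreement* of a state is $\Delta(x)=\operatorname{osc}\log x$.

If $f(c\mathbf 1)=c\mathbf 1$ for all $c\in[x_-,x_+]$, order preservation makes every box $[c_-,c_+]^n\subseteq X$ invariant. Moreover, the Jacobian $J_f(c\mathbf 1)=E_f(c\mathbf 1)$ is stochastic.

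**Definition 4 (Consensus map).** The map $f$ is a *consensus map with linearization* $P$ if $f(c\mathbf 1)=c\mathbf 1$ and $J_f(c\mathbf 1)=P$ for all $c\in[x_-,x_+]$. ■

By Lemma 13 below, every sub-homogeneous map which fixes these consensus states is a consensus map.

For a stochastic matrix $P$, Dobrushin's coefficient is
$$\delta(P)=\tfrac12\max_{i,l}\sum_j|P_{ij}-P_{lj}|.$$
It is submultiplicative. It is also the least constant in $\operatorname{osc}Pz\le\delta(P)\operatorname{osc}z$, and $\delta(P)=\operatorname{osc}Pz$ for some $z\in\{0,1\}^n$. We write $P_{k:s}=P_{k-1}\cdots P_s$.

**Definition 5 (Mixing and consensus times).** Let $n\ge2$. The *mixing time* $\tau$ of a sequence $(P_k)$ is the least $t$ with $\delta(P_{s+t:s})\le1/2$ for all $s$. The *consensus time* $T(\varepsilon)$ of (1) is the least $t$ with $\Delta(x(s+t))\le\varepsilon$ for all $s$ and all $x(s)\in X$. Either may be infinite. ■

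## 3. Main results

Multiplying (3) over $k$ steps compares two trajectories at distance $R$ only within a factor $e^{k\lambda R}$. The first theorem removes the dependence on $k$ at the price of a fixed power.

**Theorem 6 (Harnack inequality).** *Let the maps $f_k$ be sub-homogeneous, let $\bar x(k)$ be a trajectory of (1), and let $R>0$.*

*(i) Suppose that each $f_k$ has distortion $\lambda$ on $B(\bar x(k),2R)$, and put $m=20e^{3\lambda R}$. Then for all $k$, all vectors $z\ge0$ and all $x(0)\in B(\bar x(0),R)$,*
$$\hat A_k(x(0))\,z\le2\big(\hat A_k(\bar x(0))\,z^m\big)^{1/m}. \tag{4}$$
*Any two trajectories starting in this ball satisfy*
$$|y(k)-y'(k)|\le2\big(\hat A_k(\bar x(0))\,|y(0)-y'(0)|^m\big)^{1/m}. \tag{5}$$

*(ii) If each $f_k$ has full distortion $\lambda$ on $B(\bar x(k),4R)$, then (5) holds with $A_k$ in place of $\hat A_k$ and with $m=20e^{6\lambda R}$.* ■

Non-expansiveness bounds the left side of (5) by the largest initial difference. The theorem replaces this maximum by a mean whose weights come from one linear system. This gives a quantitative form of the convergence theorem of [2, 7], with no irreducibility or uniqueness assumption.

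**Theorem 7 (Convergence).** *Let $f_k=f$ be sub-homogeneous, with a fixed point $\bar x\in\mathbb R^n_+$ and full distortion $\lambda$ on $B(\bar x,4R)$. The powers of $A=E_f(\bar x)$ converge to a matrix $A^\infty$. Let $\tau_A$ be the least $t\ge1$ with $\|A^t-A^\infty\|\le1/4$, and put $m=20e^{6\lambda R}$. Then every trajectory starting in $B(\bar x,R)$ converges to a fixed point $x(\infty)$, and*
$$d_T(x(k),x(\infty))\le8e^{2\lambda R}\,2^{-\lfloor k/(2\tau_A)\rfloor/m}\,d_T(x(0),\bar x).$$
■

Example 3 shows that $m$ must grow exponentially in $\lambda R$ in both theorems. Attraction to the reference trajectory itself, however, occurs at exactly the linear rate.

**Theorem 8 (Stability).** *Under the hypotheses of Theorem 6(ii), write $A_k=A_k(\bar x(0))$. Then*
$$\frac{1-e^{-2\lambda R}}{2\lambda}\|A_k\|\le\max_{x(0)\in B(\bar x(0),R)}d_T(x(k),\bar x(k))\le\frac{e^{2\lambda R}-1}{2\lambda}\|A_k\|.$$
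*All trajectories starting in this ball approach $\bar x(k)$ in Thompson's metric if and only if $A_k\to0$.* ■

For consensus no condition on the deficit is needed. Parts (i) and (ii) below also assume nothing about connectivity, dwell times or minimal weights.

**Theorem 9 (Consensus).** *Let $n\ge2$. Suppose that each $f_k$ fixes the consensus states of $X$ and has distortion $\lambda$ on $X$. Suppose also that it is sub-homogeneous or, more generally, a consensus map. Let $P_k$ be its linearization.*

*(i) The MAS converges to a consensus state from every initial time and every state in $X$ if and only if $\lim_k\delta(P_{k:s})=0$ for every $s$.*

*(ii) For $0<\varepsilon<\frac15\min\{D,1/\lambda\}$,*
$$\tau\le T(\varepsilon)\le\tau\,\big\lceil2\lambda D+4\log(D/\varepsilon)\big\rceil .$$

*(iii) Consider a sequence of such systems with common $\lambda,x_-,x_+$. Suppose that all maps of the $\nu$-th system have the same linearization $P^{(\nu)}$. Suppose that it has a stationary distribution $\pi$ and a constant $\gamma_\nu\in(0,1]$ with*
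$$\operatorname{Var}_\pi(P^{(\nu)}z)\le(1-\gamma_\nu)\operatorname{Var}_\pi z\quad\text{for all }z.$$
*Assume cutoff at times $t_\nu$: the coefficient $\delta\big((P^{(\nu)})^{\lfloor\theta t_\nu\rfloor}\big)$ tends to $1$ for $0<\theta<1$ and to $0$ for $\theta>1$. If $\gamma_\nu t_\nu\to\infty$, then $T_\nu(\varepsilon)/t_\nu\to1$ for every $0<\varepsilon<D$.* ■

Sub-homogeneity enters Theorem 9 only by making the linearization independent of the consensus level. The next theorem shows that this property is the exact dividing line.

Let $\varphi:\mathbb R^d_+\to\mathbb R_+$ be $C^2$, with positive partial derivatives and $\varphi(c\mathbf 1)=c$ for all $c>0$. A *$\varphi$-network* is a time-invariant MAS in which each rule is a weighted geometric mean of states $x_j$ and of values $\varphi(x_{j_1},\dots,x_{j_d})$. Repeated indices are allowed.

**Theorem 10 (Dichotomy).** *If $\nabla\varphi(c\mathbf 1)$ is constant for $c\in[x_-,x_+]$, then Theorem 9 applies to all $\varphi$-networks with one value of $\lambda$. Otherwise there are $\varepsilon,C>0$ and, for every large even $n$, a $\varphi$-network on a path of $n$ agents such that*

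- *for every $c\in[x_-,x_+]$ the matrix $J_f(c\mathbf 1)$ has mixing time at most $Cn^2$;*
- *$T(\varepsilon)\ge e^{n/C}$.* ■

**Theorem 11 (Hölder rules).** *Let $0<\alpha<1$. In the hypotheses of Theorem 9, replace $d_T$ by $d_T^{\,\alpha}$ in (3). Then for every $\varepsilon>0$,*
$$T(\varepsilon)\le C\,\tau^{(1+\alpha)/(2\alpha)},\qquad C=C(\alpha,\lambda,D,\varepsilon).$$
*The exponent cannot be lowered, even for time-invariant homogeneous rules on paths.* ■

## 4. Proof of main results

### 4.1 Comparison with power means

The first lemma replaces Taylor's formula. Its error terms are weighted by the partial derivatives, which is why the dimension never appears.

**Lemma 12.** *Let $g:\mathbb R^n\to\mathbb R$ be $C^1$ with gradient $p\ge0$, and let $0<\alpha\le1$. Suppose that $p(v)\le e^{\lambda\|v-v'\|^\alpha}p(v')$ on a product of intervals containing $u$ and $u+w$. Then*
$$\pm\big(g(u+w)-g(u)\big)\le\sum_jp_j(u)\int_0^{\pm w_j}e^{\lambda\operatorname{sgn}(t)|t|^\alpha}dt. \tag{6}$$
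*For $\alpha=1$ this reads*
$$\sum_jp_j(u)\frac{1-e^{-\lambda w_j}}\lambda\le g(u+w)-g(u)\le\sum_jp_j(u)\frac{e^{\lambda w_j}-1}\lambda. \tag{7}$$

*Proof.* Let $w^t$ be obtained by clipping each entry of $w$ to $[-t,t]$. The path $u+w^t$ stays in the product of intervals. Integration along it gives
$$g(u+w)-g(u)=\sum_j\operatorname{sgn}(w_j)\int_0^{|w_j|}p_j(u+w^t)\,dt .$$
Since $\|w^t\|\le t$, we have $e^{-\lambda t^\alpha}p_j(u)\le p_j(u+w^t)\le e^{\lambda t^\alpha}p_j(u)$. Use the appropriate bound according to the sign of each term. □

**Lemma 13.** *A sub-homogeneous map which fixes the consensus states of $X$ is a consensus map.*

*Proof.* Take $c<c'$ in $[\log x_-,\log x_+]$. By (2), the function
$$y\mapsto g_i(y)+(c'-c)-g_i(y+(c'-c)\mathbf 1)$$
is nonnegative on $\mathbb R^n$. It vanishes at $c\mathbf 1$, so its gradient vanishes there. Thus $Dg(c\mathbf 1)=Dg(c'\mathbf 1)$. □

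**Lemma 14.** *Let the $f_k$ be consensus maps with linearizations $P_k$ and distortion $\lambda$ on $X$. Let $s\le k$ and $x(s)\in X$.*

*(a) For both signs, $x(k)^{\pm\lambda}\le P_{k:s}\,x(s)^{\pm\lambda}$.*

*(b) Let $[c_-,c_+]\subseteq[x_-,x_+]$, $h=\frac\lambda2\log(c_+/c_-)$ and $\delta=\delta(P_{k:s})$. Then*
$$e^{\lambda\Delta(x(k))/2}\le\cosh h+\delta\sinh h\quad\text{for every }x(s)\in[c_-,c_+]^n, \tag{8}$$
$$e^{-\lambda\Delta(x(k))/2}\le\cosh h-\delta\sinh h\quad\text{for some }x(s)\in\{c_-,c_+\}^n. \tag{9}$$

*(c) If $P_{k:s}$ splits into $\ell$ consecutive products, each with $\delta\le1/2$, then*
$$\Delta(x(k))\le(3/4)^\ell\,\Delta(x(s))\,e^{\lambda\Delta(x(s))/2}.$$

*Proof.* (a) Consider one map $g$ with linearization $P$, and put $c=g_i(y)$. This number lies between $\min y$ and $\max y$. Apply (7) to $g_i$ with $u=c\mathbf 1$ and $w=y-c\mathbf 1$. The middle term is zero, so $e^{\pm\lambda c}\le\sum_jP_{ij}e^{\pm\lambda y_j}$. Now iterate.

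(b) Put $P=P_{k:s}$, $L=e^{2h}$ and $U=(x(s)/c_-)^\lambda\in[1,L]^n$. By convexity, $U^{-1}\le((1+L)\mathbf 1-U)/L$. Part (a) and the inequality of arithmetic and geometric means give, for all $i,l$,
$$\Big(\frac{x_i(k)}{x_l(k)}\Big)^{\lambda/2}\le\sqrt{\frac{(PU)_i\,(1+L-(PU)_l)}L}\le\frac{1+L+(PU)_i-(PU)_l}{2\sqrt L}.$$
The difference $(PU)_i-(PU)_l$ is at most $\delta(L-1)$, which gives (8). It equals $-\delta(L-1)$ for suitable $i,l$ and $U\in\{1,L\}^n$, which gives (9).

(c) We have $\cosh h+\frac12\sinh h-1\le\frac34(e^h-1)$. By (8), each of the $\ell$ blocks multiplies $e^{\lambda\Delta/2}-1$ by at most $3/4$. Conclude with $h\le e^h-1\le he^h$. □

The next lemma is the standard passage to a homogeneous map with one more variable [5].

**Lemma 15.** *Let $g$ satisfy (2) and $g(0)=0$, and have full distortion $\lambda$ on $\|y\|\le4R$. Define*
$$\tilde g(y_0,y)=\big(y_0,\ y_0\mathbf 1+g(y-y_0\mathbf 1)\big).$$
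*This map is homogeneous, satisfies the Kamke-like condition, fixes all constant vectors, and has distortion $2\lambda$ on $\|(y_0,y)\|\le2R$. On $y_0=0$ it coincides with $g$.*

*Proof.* Its Jacobian is $\begin{pmatrix}1&0\\ \kappa&E\end{pmatrix}$, where $E$ and $\kappa$ are evaluated at $y-y_0\mathbf 1$. The linear map $(y_0,y)\mapsto y-y_0\mathbf 1$ has norm $2$. The other assertions follow from the formula. □

### 4.2 Proof of Theorem 6

Replace $g_k$ by $y\mapsto\lambda\big(g_k(\bar y(k)+y/\lambda)-\bar y(k+1)\big)$. This preserves (2) and the Jacobians at corresponding points. We may therefore assume that $\bar y(k)=0$ and $\lambda=1$, with $R$ now standing for $\lambda R$.

In the next two lemmas, $g$ is one component of one of these maps, $\|y\|\le R$, and $c=g(y)$. Thus $|c|\le R$. By (3), the gradients $a=\nabla g(0)$ and $b=\nabla g(y)$ have the same nonempty support $J$. All sums run over $J$. We denote by $\hat a,\hat b$ the probability vectors proportional to $a,b$.

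The first lemma shows that $\hat a$ and $\hat b$ can differ only when the inputs of the rule differ from its output.

**Lemma 16.** $\displaystyle\sum_j\sqrt{\hat a_j\hat b_j}\;e^{(|y_j|-|c|)/2}\ge1.$

*Proof.* Replacing $g$ by $-g(-\,\cdot)$ and $y$ by $-y$ if necessary, assume $c\ge0$. Put $w=y-c\mathbf 1$ and
$$v_j=\tfrac12\big(\log(b_j/a_j)-w_j\big)\quad(j\in J),\qquad v_j=-\tfrac12w_j\quad(j\notin J).$$
Since $|\log(b_j/a_j)|\le R$, both $y+v$ and $w+v$ have norm at most $3R/2$. Apply in turn (7) at $y$, then (2), then (7) at $0$:
$$\sum_jb_j(1-e^{-v_j})\le g(y+v)-c\le g(w+v)\le\sum_ja_j(e^{w_j+v_j}-1).$$
Our choice of $v$ gives $b_je^{-v_j}=a_je^{w_j+v_j}=\sqrt{a_jb_j}\,e^{w_j/2}$. Hence
$$\sum_j\sqrt{a_jb_j}\,e^{w_j/2}\ge\tfrac12\Big(\sum_ja_j+\sum_jb_j\Big)\ge\Big(\sum_ja_j\Big)^{1/2}\Big(\sum_jb_j\Big)^{1/2}.$$
Finally, $w_j\le|y_j|-|c|$. □

We now show that a bounded function of the state absorbs the cost of replacing $\hat b$ by $\hat a$. Put
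$$L=e^R,\qquad V(t)=e^{2|t|},\qquad\Phi(t)=2L^2-V(t).$$
On $[-R,R]$ we have $L^2\le\Phi\le2L^2$.

**Lemma 17.** *If $0<\epsilon\le1/(18L^3)$, then*
$$\sum_j\hat b_j\,(\hat b_j/\hat a_j)^\epsilon\,\Phi(y_j)\le\Phi(c).$$

*Proof.* Let $\mathbb E$ denote the average over $j$ with weights $\hat b_j$. Define
$$s_j=\sqrt{\hat a_j/\hat b_j},\qquad t_j=e^{(|y_j|-|c|)/2},\qquad W=\mathbb E t^4-1 .$$
Then $s\ge1/L$ by (3), $t^2\le L$, and $\mathbb Es^2=1$. Lemma 16 says that $\mathbb E[st]\ge1$. Therefore
$$0\le\mathbb E(s-t)^2\le\mathbb Et^2-1.$$
We also have $W=2(\mathbb Et^2-1)+\mathbb E(t^2-1)^2$, so $W\ge0$. Using $|t-1|\le|t^2-1|$ and $t^2+1\le2L$, we obtain
$$\mathbb E(s-1)^2\le2\mathbb E(s-t)^2+2\mathbb E(t-1)^2\le2W,\qquad\mathbb E(t^4-1)^2\le4L^2W. \tag{10}$$

Put $\xi=s^{-2\epsilon}-1$. Bernoulli's inequalities give
$$2\epsilon(1-s)\le\xi\le2\epsilon(1-s)/s,$$
so $|\xi|\le2\epsilon L|s-1|$. Moreover $(1-s)/s=(1-s)+(1-s)^2/s$, and $\mathbb E(1-s)=\frac12\mathbb E(1-s)^2$. With (10) and the Cauchy–Schwarz inequality, this yields
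$$\mathbb E\xi\le2\epsilon(\tfrac12+L)\,2W\le6\epsilon LW,\qquad\big|\mathbb E[\xi(t^4-1)]\big|\le6\epsilon L^2W .$$

Since $\Phi(y_j)=\Phi(c)-V(c)(t_j^4-1)$ and $V(c)\ge1$,
$$\begin{aligned}\mathbb E[(1+\xi)\Phi(y_j)]-\Phi(c)&=\Phi(c)\,\mathbb E\xi-V(c)W-V(c)\,\mathbb E[\xi(t^4-1)]\\&\le V(c)\,W\,(12\epsilon L^3-1+6\epsilon L^2)\le0.\qquad\square\end{aligned}$$

**Proof of Theorem 6.** (i) Let $m=20L^3$, $\epsilon=1/(m-1)$ and $q=1+\epsilon$. Then $1/q+1/m=1$, $q/m=\epsilon$, and $\epsilon\le1/(18L^3)$. By non-expansiveness, $\|y(k)\|\le R$ for all $k$.

Put $\zeta(k)=\hat A_k(\bar x(0))z^m$. We claim that
$$\big(\hat A_k(x(0))z\big)_i\le\big(\Phi(y_i(k))/L^2\big)^{1/q}\,\zeta_i(k)^{1/m}. \tag{11}$$
This holds for $k=0$ because $\Phi\ge L^2$. Assume it at time $k$, and let $\hat a,\hat b$ belong to the rule of agent $i$ at that time, with $y=y(k)$. By Hölder's inequality,
$$\begin{aligned}\big(\hat A_{k+1}(x(0))z\big)_i&\le\sum_j\hat b_j\Big(\frac{\Phi(y_j(k))}{L^2}\Big)^{1/q}\zeta_j(k)^{1/m}\\&\le\Big(\sum_j\hat b_j\Big(\frac{\hat b_j}{\hat a_j}\Big)^{\epsilon}\frac{\Phi(y_j(k))}{L^2}\Big)^{1/q}\Big(\sum_j\hat a_j\zeta_j(k)\Big)^{1/m}.\end{aligned}$$
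Lemma 17, with $c=y_i(k+1)$, gives (11) at time $k+1$. Since $\Phi\le2L^2$, inequality (4) follows.

For (5), integrate the Jacobian $A_k\le\hat A_k$ along the segment from $y'(0)$ to $y(0)$. At each point of the segment apply (4) with $z=|y(0)-y'(0)|$.

(ii) Apply (i) to the maps $\tilde g_k$ of Lemma 15 and to initial states with $y_0=0$. Their Jacobians are already stochastic, and the lower right block of their product is $A_k$. □

### 4.3 Proof of Theorems 7 and 8

In both proofs we translate the coordinates so that $\bar y(k)=0$. The maps of Lemma 15 are then consensus maps of distortion $2\lambda$ on the cube $[-R,R]^{n+1}$ of logarithmic states.

**Proof of Theorem 7.** The matrix $\tilde A=D\tilde g(0)$ is stochastic with positive diagonal. Its powers therefore converge, and so do those of its block $A$. The rows of $\tilde A^{\tau_A}-\tilde A^\infty$ sum to zero, so this matrix has norm at most $1/2$. Hence
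$$\|\tilde A^{\ell\tau_A}-\tilde A^\infty\|=\|(\tilde A^{\tau_A}-\tilde A^\infty)^\ell\|\le2^{-\ell}\qquad(\ell\ge1). \tag{12}$$
Fix $\ell\ge1$, and put $K=\ell\tau_A$ and $r=\|y(0)\|$.

Let $S$ be a closed irreducible class of $\tilde A$. The zero pattern of $D\tilde g$ is constant on the cube, so the agents in $S$ evolve autonomously there, under a consensus map. The rows of $\tilde A^\infty$ indexed by $S$ coincide. Thus the restriction of $\tilde A^{\tau_A}$ to $S$ has $\delta\le1/2$. Lemma 14(c) and the invariance of boxes give
$$|y_j(t)-y_j(K)|\le2re^{2\lambda R}(3/4)^\ell\qquad(t\ge K,\ j\in S).$$

For the transient indices $j$ we use only $|y_j(t)-y_j(K)|\le2r$. The corresponding columns of $\tilde A^\infty$ vanish. By (12), these indices have total weight at most $2^{-\ell}$ in each row of $A^K$.

Apply Theorem 6(ii) for $K$ steps to the initial states $y(t)$ and $y(K)$. For all $t\ge K$ we get
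$$\|y(t+K)-y(2K)\|\le4re^{2\lambda R}(3/4)^\ell+4r\,2^{-\ell/m}\le8re^{2\lambda R}\,2^{-\ell/m}.$$
The trajectory is thus a Cauchy sequence, and its limit is a fixed point. Letting $t\to\infty$ proves the estimate at the times $2\ell\tau_A$, and at time $0$ it is immediate. The distance to a fixed point is non-increasing, so the estimate holds for all $k$. □

**Proof of Theorem 8.** Apply Lemma 14(a) to the maps $\tilde g_k$ with $y_0=0$:
$$e^{\pm2\lambda y(k)}-\mathbf 1\le A_k\big(e^{\pm2\lambda y(0)}-\mathbf 1\big).$$
Since $t\le e^t-1$, this gives the upper bound. For $y(0)=R\mathbf 1$, the minus sign gives
$$2\lambda y(k)\ge(1-e^{-2\lambda R})A_k\mathbf 1.$$
This proves the lower bound. It also shows that $A_k\to0$ if this one trajectory approaches $\bar x(k)$. □

### 4.4 Proof of Theorem 9

By Lemma 13, Lemma 14 applies.

(i) If the condition holds, the times after any $s$ split into infinitely many blocks with $\delta\le1/2$. Lemma 14(c) gives $\Delta(x(k))\to0$. The intervals $[\min x(k),\max x(k)]$ are nested, so the state converges.

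Otherwise there are $s$ and $\delta_0>0$ with $\delta(P_{k:s})\ge\delta_0$ for all $k\ge s$. Choose $c_-<c_+$ so close that $\cosh h-\delta_0\sinh h<1$. One of the finitely many states in $\{c_-,c_+\}^n$ satisfies (9) for infinitely many $k$. Its trajectory does not reach consensus.

(ii) The upper bound follows from Lemma 14(c), since $\log(4/3)>1/4$.

If $t<\tau$, then $\delta(P_{s+t:s})>1/2$ for some $s$. Take $h=\frac12\min\{\lambda D,1\}$. For $0<h\le1/2$,
$$\cosh h-\tfrac12\sinh h\le1+0.6h^2-\tfrac12h\le e^{-h/5}.$$
By (9), some trajectory has $\Delta(x(s+t))\ge2h/(5\lambda)>\varepsilon$.

(iii) We omit $\nu$ from the notation. For $\theta<1$, apply (9) with $h=\lambda D/2$. It shows that the largest disagreement after $\lfloor\theta t_\nu\rfloor$ steps tends to $D$. Hence $\liminf T(\varepsilon)/t_\nu\ge1$.

For the upper bound, take any trajectory in $X$ and count time from its start. Put
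$$L=e^{\lambda D},\qquad U(k)=(x(k)/x_-)^\lambda\in[1,L]^n,\qquad Q_k=\pi(U(k)^2)\,\pi(U(k)^{-2})-1,$$
where $\pi(z)=\sum_i\pi_iz_i$. With $U=U(k)\ge\mathbf 1$,
$$Q_k=\tfrac12\sum_{i,j}\pi_i\pi_j\Big(\frac{U_i}{U_j}-\frac{U_j}{U_i}\Big)^2\le4\operatorname{Var}_\pi U .$$
By Lemma 14(a), the variance hypothesis and Jensen's inequality,
$$\pi(U(k+1)^2)\le\pi(U^2)-\gamma\operatorname{Var}_\pi U,\qquad\pi(U(k+1)^{-2})\le\pi(U^{-2}).$$
It follows that $Q_{k+1}\le(1-\gamma/(4L^2))Q_k$, and hence $Q_k\le L^2e^{-\gamma k/(4L^2)}$.

Next, $U(k+t)^{\pm2}\le P^tU(k)^{\pm2}$. Every entry of $P^tz$ is within $\delta(P^t)\operatorname{osc}z$ of $\pi(z)$. With $\delta=\delta(P^t)$ we obtain
$$e^{2\lambda\Delta(x(k+t))}\le\big(\pi(U^2)+\delta L^2\big)\big(\pi(U^{-2})+\delta\big)\le1+L^2e^{-\gamma k/(4L^2)}+3L^2\delta .$$
For $\theta>1$, take $t=\lfloor\theta t_\nu\rfloor$ and $k=\lceil(\theta-1)t_\nu\rceil$. The right side tends to $1$, so $\limsup T(\varepsilon)/t_\nu\le2\theta-1$. Let $\theta\downarrow1$. □

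### 4.5 Proof of Theorem 10

We need a standard estimate for birth-and-death chains.

**Lemma 18.** *Let $P$ be a tridiagonal stochastic $n\times n$ matrix with $P_{ii}\ge1/2$ and $P_{i,i+1},P_{i+1,i}\ge\eta>0$. Suppose that $P_{i,i+1}\ge P_{i+1,i}$ for all but at most five $i$, or that the reverse inequality holds for all but at most five $i$. Then its mixing time is at most $\lceil2\eta^{-6}n^2\rceil$.*

*Proof.* Consider the first case. The reversible distribution satisfies $\pi_j\le\eta^{-5}\pi_i$ for $j\le i$. The expected passage time from $i$ to $i+1$ is
$$\sum_{j\le i}\frac{\pi_j}{\pi_iP_{i,i+1}}\le n\eta^{-6}.$$
Couple two copies of the chain until they meet: at each step a fair coin selects one copy, which moves according to $2P-I$. The copies cannot cross, so they have met when the left one reaches $n$. Markov's inequality gives $\delta(P^t)\le n^2\eta^{-6}/t$. □

**Proof of Theorem 10.** Let $\psi=\log\circ\varphi\circ\exp$ and $I=[\log x_-,\log x_+]$. In logarithmic coordinates, the rules of a $\varphi$-network are convex combinations of coordinates and values of $\psi$. Sums with nonnegative coefficients preserve (3), so the first assertion follows from Remark 3.

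Suppose now that some $\partial_j\psi(c\mathbf 1)$ has a nonzero derivative at an interior point of $I$. Translate this point to $0$. Give input $j$ one variable and all other inputs a second variable. After exchanging the two variables if necessary, we obtain a function $\psi(u,v)$ for which $p(c)=\partial_v\psi(c,c)\in(0,1)$ satisfies $p'(0)>0$. Write
$$\psi(u,v)=u+\big(p(0)+\beta(u,v)\big)(v-u).$$
Here $\beta$ is continuous and $\beta(c,c)=p(c)-p(0)$. We can choose $\theta>0$, $0<r\le\theta/2$ and $0<\sigma<1$ such that $[-2\theta,2\theta]\subseteq I$ and
$$\beta\ge\sigma\text{ on }[\theta-r,\theta+r]^2,\qquad\beta\le-\sigma\text{ on }[-\theta-r,-\theta+r]^2 .$$

*The network.* Place $n=2N$ agents on a path in the order $-N,\dots,-1,1,\dots,N$. For $2\le|i|\le N-1$, let $u,v$ be the states of the left and right neighbors, and set
$$\begin{aligned}g_i&=\tfrac12y_i+\tfrac14\psi(u,v)+\tfrac14\big(p(0)u+(1-p(0))v\big)\\&=\tfrac12y_i+\tfrac14(u+v)+\tfrac14\beta(u,v)(v-u).\end{aligned}$$
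With $\eta=r\sigma/(12\theta)$, the other four rules are
$$g_{\pm1}=y_{\pm1}+\tfrac14(y_{\pm2}-y_{\pm1})+\eta(y_{\mp1}-y_{\pm1}),\qquad g_{\pm N}=\tfrac34y_{\pm N}+\tfrac14y_{\pm(N-1)} .$$
At $c\mathbf 1$, all agents but these four have right and left weights $\frac14(1\pm\beta(c,c))$. These weights are at least $\frac14\min\{p(0),1-p(0)\}$. Only five edges meet the four exceptional agents. Lemma 18 therefore bounds the mixing time by $Cn^2$, uniformly in $c\in I$.

*A barrier.* Put $d_i=r\sigma(1-\sigma)^{i-1}$, so that $\sum_{i\ge1}d_i=r$. For $0\le t\le r$ define
$$z^t_i=\theta-t+\sum_{1\le j<i}d_j\quad(i>0),\qquad z^t_i=-2\theta\quad(i<0).$$
The entries with $i>0$ lie in $[\theta-r,\theta+r]$. For $2\le i<N$,
$$4\big(g_i(z^t)-z_i^t\big)\ge d_i-d_{i-1}+\sigma(d_i+d_{i-1})\ge0 .$$
At the two ends of the right half,
$$g_1(z^t)-z_1^t\ge r\sigma/4-3\theta\eta=0,\qquad g_N(z^t)-z_N^t\ge-e_N,\quad\text{where } e_N=r(1-\sigma)^{N-2}.$$

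Start from $y_i(0)=2\theta\operatorname{sgn}i$. All states remain in $[-2\theta,2\theta]$. By order preservation and induction, $y(k)\ge z^{ke_N}$ as long as $ke_N\le r$. Hence $y_1(k)\ge\theta/2$ for these $k$.

The vector with entries $-z^t_{-i}$ satisfies the opposite inequalities on the left half, because there $\beta\le-\sigma$. Hence $y_{-1}(k)\le-\theta/2$ for the same $k$. We conclude that $T(\theta/2)\ge(1-\sigma)^{2-N}$. □

### 4.6 Proof of Theorem 11

*Upper bound.* Assume $\tau<\infty$ and put
$$\mu=\max\big\{2/\varepsilon,\ \lambda^{1/\alpha}(20\tau)^{(1-\alpha)/(2\alpha)}\big\},\qquad t_0=(\lambda/\mu)^{1/(1-\alpha)},\qquad\rho=\mu t_0=\lambda t_0^\alpha .$$
Then $\rho^2\le1/(20\tau)$. We have $\lambda t^\alpha\le\mu t$ for $t\ge t_0$, and $\lambda t^\alpha\le\rho$ for $0\le t\le t_0$. Thus, for $w$ of either sign,
$$\int_0^we^{\lambda\operatorname{sgn}(t)|t|^\alpha}dt\le\frac{e^{\mu w}-1}\mu+t_0(e^\rho-1)\le\frac{e^{\mu w}-1+2\rho^2}\mu .$$

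Use (6) in place of (7) in the proof of Lemma 14(a). This gives
$$(1-2\rho^2)\,x(k+1)^{\pm\mu}\le P_k\,x(k)^{\pm\mu}.$$
Over $\tau$ steps the accumulated factor is $(1-2\rho^2)^\tau\ge9/10$. Put $h(k)=\mu\Delta(x(k))/2$. The proof of (8) now gives
$$e^{h(s+\tau)}\le\tfrac{10}9\big(\tfrac34e^{h(s)}+\tfrac14e^{-h(s)}\big).$$
Therefore $h(s+\tau)\le h(s)-1/8$ whenever $h(s)\ge1$. Since $h$ is non-increasing and starts at most at $\mu D/2$, it is below $1$ after $\lceil4\mu D\rceil$ blocks. Thus $T(\varepsilon)\le\tau\lceil4\mu D\rceil$, which is the stated bound.

*Lower bound.* Let $\omega$ be the even $C^1$ function which equals $|t|^{1+\alpha}/4$ for $|t|\le1$ and is affine for $t\ge1$. On the path $-N,\dots,0,\dots,N$ set
$$g_i(y)=y_i+\tfrac14\sum_{j:\,|j-i|=1}\big(y_j-y_i+\operatorname{sgn}(i)\,\omega(y_j-y_i)\big).$$
The corresponding map $f$ is homogeneous and fixes the consensus states. Since $|\omega'|\le1/2$, the tridiagonal entries of $Dg$ are at least $1/8$. Their logarithms are $\alpha$-Hölder with a constant independent of $N$. The linearization has all neighbor weights equal to $1/4$, so $\tau=O(N^2)$ by Lemma 18.

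Put $q_i=(8/\alpha)^{1/\alpha}(i+i_0)^{-1/\alpha}$, with $i_0$ so large that $H=\sum_{i\ge0}q_i\le1$. For $0\le i\le N$ let $d_i=q_i-q_N$ and $z_i=\sum_{0\le j<i}d_j$. By the mean value theorem and convexity,
$$d_{i-1}-d_i\le\tfrac18q_{i-1}^{1+\alpha}\le\omega(d_{i-1})+\tfrac14q_N^{1+\alpha}.$$
Since $d_N=0$, for every $1\le i\le N$ we get
$$4\big(g_i(z)-z_i\big)=d_i-d_{i-1}+\omega(d_i)+\omega(d_{i-1})\ge-q_N^{1+\alpha}.$$

Take $X=[e^{-1},e]^{2N+1}$ and $y_i(0)=\operatorname{sgn}i$. The symmetry $y_{-i}=-y_i$ is preserved, so $y_0(k)=0$. Order preservation and homogeneity give, by induction,
$$y_i(k)\ge z_i-kq_N^{1+\alpha}\qquad(0\le i\le N).$$
Since $\alpha<1$, we have $Nq_N\to0$ and hence $z_N\to H$. For large $N$ it follows that
$$T(H/2)\ge cN^{1+1/\alpha}\ge c'\tau^{(1+\alpha)/(2\alpha)}$$
with $c,c'>0$ independent of $N$. Finally $\tau\ge N\to\infty$, because the first and last rows of $P^t$ have disjoint supports for $t<N$. □

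## 5. Examples

**Example 1 (Heterogeneous power means).** Let $W(k)$ be stochastic with positive diagonal, and let
$$x_i(k+1)=\Big(\sum_jW_{ij}(k)\,x_j(k)^{r_i(k)}\Big)^{1/r_i(k)},\qquad0<|r_i(k)|\le r.$$
The elasticities are $W_{ij}x_j^{r_i}/\sum_lW_{il}x_l^{r_i}$. The distortion is therefore $2r$ on all of $\mathbb R^n_+$, whatever the weights and degrees. The linearization is $W(k)$. The following conclusions hold for every choice of the exponents.

*Switching networks.* Let the $W(k)$ be doubly stochastic with nonzero entries at least $\eta$. Suppose that the union of their graphs over each block of $b$ steps is strongly connected. By [16, Theorem 1], the linear system reduces the sample variance by a factor $\epsilon$ in $O(n^2b\,\eta^{-1}\log(1/\epsilon))$ steps. Taking $\epsilon=1/(2n)$ bounds $\tau$. For fixed $r,D,\varepsilon$, Theorem 9(ii) gives
$$T(\varepsilon)=O(n^2b\,\eta^{-1}\log n),$$
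although the nonlinear system need not conserve the sum of the states.

*Cutoff.* Let $W(k)$ be the lazy random walk on the $d$-dimensional hypercube. It has cutoff at $\frac12d\log d$, and one may take $\gamma=1/d$ [12]. Theorem 9(iii) gives $T(\varepsilon)\sim\frac12d\log d$ for $0<\varepsilon<D$.

*Influence.* Let $W(k)=W$ with $W^k\to\mathbf 1\pi^\top$. Suppose that two initial states in $B(\mathbf 1,R)$ agree outside a set $S$ of agents. By (5), the logarithms of their consensus values differ by at most $4R\big(\sum_{j\in S}\pi_j\big)^{1/m}$, with $m=20e^{6rR}$. A coalition whose influence vanishes in large linear networks thus has vanishing influence in the nonlinear ones.

**Example 2 (Polynomial rules).** Let $f_i=q_i^{1/r}$, where $q_i$ is a polynomial of degree at most $r$ with nonnegative coefficients in which $x_i$ occurs. This map is sub-homogeneous. Every elasticity and every deficit is a quotient of nonnegative combinations of the monomials of $q_i$. Each monomial changes by a factor at most $e^{r\,d_T}$, so the full distortion is $2r$ on $\mathbb R^n_+$.

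If there is a positive fixed point, Theorem 7 applies for every $R$. The homogeneous case contains the eigenvalue iterations of nonnegative tensors with the above self-dependence. For these, [13] proves asymptotically geometric convergence, while Theorem 7 also bounds the transient.

**Example 3 (Diffusive couplings).** In logarithmic coordinates let
$$g_i(y)=y_i+\sum_{j\ne i}w_{ij}\,\omega(y_j-y_i),\qquad w_{ij}\ge0,\qquad\sum_{j\ne i}w_{ij}\le\tfrac12.$$
Assume that $\omega(0)=0$, $0<\omega'\le1$, and $\log\omega'$ is $1$-Lipschitz. The map is homogeneous and has full distortion $2$. This covers the arctangent protocol of [2], with its states read as the coordinates $y$ and its gains restricted as above.

Now take $\omega(t)=\operatorname{sgn}(t)(1-e^{-|t|})$ and three agents, with $w_{31}=w_{32}=1/4$ and all other weights zero. At the equilibrium $0$ we have $\partial g_3/\partial y_3=1/2$ and $\tau_A=3$. When $y_1=R$ and $y_2=-R$, the third agent follows
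$$y_3\mapsto y_3-\tfrac12e^{-R}\sinh y_3\qquad(|y_3|\le R),$$
and converges to $0$ at the rate $1-\frac12e^{-R}$. Inequality (4) and the estimate of Theorem 7 therefore both require $m\ge e^R\log2$. The exponential dependence on $\lambda R$ cannot be avoided.

Finally, the scalar map $g(y)=\arctan y$ satisfies (2), has distortion $1$, and has $\tau_A=1$. Its nonzero trajectories decay only like $k^{-1/2}$. The condition on the deficit thus cannot be dropped from Theorem 7.

## 6. Conclusions and future works

For type-K order-preserving and sub-homogeneous rules of bounded distortion, one normalized linearization controls the sensitivity of the system on a whole Thompson ball. The bound is uniform in the number of agents and in time. With full distortion this yields global convergence and stability estimates. For consensus, linear mixing-time estimates carry over to heterogeneous time-varying nonlinear rules with a loss that does not depend on the network. Theorems 10 and 11 show that both the level independence supplied by sub-homogeneity and the Lipschitz regularity are needed.

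We have not treated states on the boundary of the orthant, links whose elasticity vanishes at some states but not at others, or agents with vector states. The optimal constant in the exponential growth of $m$ also remains open.

## References

[1] M. Akian, S. Gaubert, R. Nussbaum. Uniqueness of the fixed point of nonexpansive semidifferentiable maps. *Trans. Amer. Math. Soc.* 368, 2016.

[2] D. Deplano, M. Franceschelli, A. Giua. A nonlinear Perron–Frobenius approach for stability and consensus of discrete-time multi-agent systems. arXiv:1907.10461, 2019.

[3] D. Deplano, M. Franceschelli, A. Giua. Novel stability conditions for nonlinear monotone systems and consensus in multi-agent networks. *IEEE Trans. Automat. Control* 68, 2023.

[4] S. Gaubert, Z. Qu. Dobrushin ergodicity coefficient for Markov operators on cones, and beyond. arXiv:1302.5226, 2013.

[5] J. Gunawardena, M. Keane. On the existence of cycle times for some nonexpansive maps. Technical report, Hewlett-Packard Laboratories, 1995.

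[6] A. Jadbabaie, J. Lin, A. S. Morse. Coordination of groups of mobile autonomous agents using nearest neighbor rules. *IEEE Trans. Automat. Control* 48, 2003.

[7] J. F. Jiang. Sublinear discrete-time order-preserving dynamical systems. *Math. Proc. Cambridge Philos. Soc.* 119, 1996.

[8] N. Kazamaki. *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579, Springer, 1994.

[9] M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. *Ann. Probab.* 28, 2000.

[10] G. Kreiss, H.-O. Kreiss. Convergence to steady state of solutions of Burgers' equation. *Appl. Numer. Math.* 2, 1986.

[11] B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[12] D. A. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[13] B. Lins. Convergence of iterates in nonlinear Perron–Frobenius theory. arXiv:2207.14098, 2022.

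[14] J. G. Mikusiński. Sur les moyennes de la forme $\psi^{-1}[\sum q\psi(x)]$. *Studia Math.* 10, 1948.

[15] L. Moreau. Stability of multiagent systems with time-dependent communication links. *IEEE Trans. Automat. Control* 50, 2005.

[16] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Trans. Automat. Control* 54, 2009. Numbering as in arXiv:0711.4179.

[17] P. Pasteczka. Iterated quasi-arithmetic mean-type mappings. arXiv:1412.2997, 2014.

[18] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 1997.

[19] D. Wu. Consensus of a class of nonlinear systems with varying topology: a Hilbert metric approach. arXiv:2505.10795, 2025.
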